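\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\fhan}{fhan}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\begin{document}

\title{On Maximum Noise Tolerance of Han's Time-Optimal Tracking Differentiator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the maximum noise intensity tolerated by Han's second-order time-optimal tracking differentiator is investigated. The input is a signal with bounded first and second derivatives plus stationary Ornstein--Uhlenbeck noise, and accuracy is measured by the worst-case long-run mean square error of the derivative estimate. We determine this error, up to absolute constants, for all values of the gain, the signal bounds, the noise intensity and the noise bandwidth. Fast zero-mean noise is not averaged out. As first the bandwidth tends to infinity and then the standard deviation $\sigma$ tends to zero, the best gain leaves a mean square error asymptotic to $\frac32\sqrt{\pi/2}\,\sigma L$, where $L$ bounds the second derivative. When high accuracy is required, the time-optimal differentiator tolerates less noise than a linear one at every bandwidth, by an unbounded factor. A lower bound of order $\sigma L$ is also proved for the digital algorithm fhan under small independent Gaussian errors, when its filter factor is a fixed multiple of a small sampling period.
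\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{f} the three actions of a proportional-integral-derivative controller, the derivative is the one most often switched off, because it has to be computed from a noisy measurement. The tracking differentiator (TD) was introduced in \cite{han1994} as a remedy and became a component of active disturbance rejection control \cite{Han2009}. Its best known form drives a double integrator toward the input by time-optimal feedback, and is implemented digitally through the function fhan \cite{han1999,Han2009}. Convergence was proved for the linear TD in \cite{Guo2002} and for classes of nonlinear TDs in \cite{Guo2011,Guo2013}; see also the monograph \cite{Guo2016}. Convergence of the digital time-optimal TD was analyzed in \cite{Zhang2021}. Wu, Zhou, Guo and Deng \cite{Wu} studied TDs whose input carries colored noise. For locally Lipschitz feedbacks with a Lyapunov function of quadratic type, they bounded the tracking error in mean square and the derivative errors in the sense of distributions. They closed by asking for the maximum noise intensity that a TD can tolerate. That question calls for estimates of the derivative error itself, from below as well as from above. Moreover, their assumptions exclude the time-optimal TD, whose feedback is discontinuous.

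Two benchmarks are known for signals whose second derivative is bounded by $L$. Against arbitrary noise of amplitude $\sigma$, the best worst-case error is of order $\sqrt{\sigma L}$ \cite{Levant1998,Seeber2023,Seeber2026}. Against fast zero-mean noise one can do much better, either with linear filters \cite{Chow} or with sliding-mode differentiators designed for filtering \cite{LevantLivne}. Since the time-optimal TD is recommended for its noise tolerance, one would expect it to meet the second benchmark. We prove that it does not.

The contributions are threefold. Firstly, under Ornstein--Uhlenbeck input noise, the worst-case long-run mean square error of the second-order time-optimal TD is determined up to absolute constants for all parameter values. It has a floor that survives infinitely fast noise, and we compute the asymptotically exact constant of this floor. We know of no earlier matching bounds for this TD under random noise. Secondly, the question of \cite{Wu} is answered, up to absolute constants and at high accuracy, for the second-order time-optimal and linear TDs with noise in the input only. The linear TD has the best tolerance of any causal estimator up to a constant, and the time-optimal TD falls short of it by an unbounded factor. Thirdly, the floor is shown to persist for fhan under independent Gaussian errors when the filter factor is a fixed multiple of a small sampling period.

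Several ideas are borrowed. Smoothing of a relay by a fast signal is the classical dither effect \cite{Zames,Iannelli}, and our averaging identity is an instance of the perturbed test function method \cite{Kushner}. Scaling and compactness arguments for homogeneous inclusions appear in \cite{Levant2005}. The comparison with arbitrary estimators uses standard nonparametric arguments \cite{Chow,Tsybakov}. The main difficulty is that the averaged time-optimal TD has an undamped linearization, while estimates are needed over an infinite horizon and uniformly in all parameters.

Section \ref{Se2} formulates the problem. Section \ref{Se3} states the results, which are proved in the Appendices. Section \ref{Se4} evaluates them on an example, and Section \ref{Se5} concludes.

\section{Problem formulation and preliminaries}\label{Se2}

We write $\E$ for expectation, $a\wedge b$ and $a\vee b$ for minimum and maximum, and $\psi(s)=s|s|/2$. The set-valued sign $\Sgn$ has $\Sgn(0)=[-1,1]$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and
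\[
G(y)=2\Phi(y)-1,\qquad U(y)=\int_0^yG(s)ds,\qquad \kappa=G'(0)=\sqrt{2/\pi},\qquad \omega=\sqrt\kappa .
\]

Let $B$ be a standard Brownian motion and $w(0)$ an independent standard normal variable. The measured input is
\begin{equation}\label{input}
v^*(t)=v(t)+\sigma w(t),\qquad dw(t)=-\alpha w(t)dt+\sqrt{2\alpha}\,dB(t).
\end{equation}
The noise has standard deviation $\sigma>0$, bandwidth $\alpha>0$ and spectral height $\sigma^2/\alpha$. It is the stationary version of the input noise in \cite{Wu}, with $\alpha=\alpha_1$ and $\sigma^2=\sigma_1^2\alpha_1\beta_1$.

{\bf Assumption (A1).} The signal $v:[0,\infty)\to\mathbb{R}$ is deterministic and continuously differentiable, $|\dot v|\le M$, and $\dot v$ is Lipschitz with constant $L$, where $M,L>0$.

The time-optimal TD with gain $R>0$ is
\begin{equation}\label{TD}
\dot x_1=x_2,\qquad \dot x_2=-R\,\sgn\Big(x_1-v^*+\frac{x_2|x_2|}{2R}\Big).
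\end{equation}
It has the form studied in \cite{Wu}, with $n=2$, $r^2=R$, $f(z)=-\sgn(z_1+\psi(z_2))$ and no internal disturbances. We compare it with the linear TD
\begin{equation}\label{LTD}
\dot x_1=x_2,\qquad \dot x_2=-r^2(x_1-v^*)-2rx_2,\qquad r>0.
\end{equation}
Initial values are deterministic and arbitrary. None of the error bounds depends on them.

\begin{lemma}\label{lem0}
Under Assumption (A1), the TD \eqref{TD} has a unique global strong solution. Almost surely, the argument of $\sgn$ vanishes only on a null set of times.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

The error $\Er$ of \eqref{TD} is defined by
\begin{equation}\label{error}
\Er^2=\sup_{v\text{ satisfying (A1)}}\ \limsup_{T\to\infty}\frac1T\int_0^T\E|x_2(t)-\dot v(t)|^2dt .
\end{equation}
Given $M,L,\alpha$ and an accuracy $\delta>0$, the \emph{maximum noise tolerance} $\sigma_{\rm H}$ is the supremum of those $\sigma$ for which some gain $R$ gives $\Er\le\delta$. The tolerance $\sigma_{\rm lin}$ is defined in the same way for \eqref{LTD}. The tolerance $\sigma_{\rm all}$ is obtained by allowing $x_2$ to be any measurable causal functional of $v^*$.

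\begin{remark}\label{mech}
The following heuristic explains the results. Fast noise replaces $\sgn(s-\sigma w)$ by its mean $G(s/\sigma)\approx\kappa s/\sigma$, so that \eqref{TD} behaves like
\[
\ddot x_1+\frac{\kappa}{2\sigma}\dot x_1|\dot x_1|+\frac{\kappa R}{\sigma}(x_1-v)=0 .
\]
The gain has cancelled from the damping. Increasing $R$ moves the resonance frequency $\sqrt{\kappa R/\sigma}$ but does not damp the resonance. An acceleration of size $L$ at that frequency sustains a velocity of size $\sqrt{\sigma L}$.
\end{remark}

\section{Main results}\label{Se3}

Measure time in units of $\sqrt{\sigma/R}$, position in units of $\sigma$, and velocity in units of $\sqrt{\sigma R}$. In these \emph{normalized units} $R=\sigma=1$, and $\alpha,L,M$ become
\begin{equation}\label{norm}
\lambda=\alpha\sqrt{\sigma/R},\qquad \ell=L/R,\qquad m=M/\sqrt{\sigma R}.
\end{equation}
Denote the rescaled noise by $\xi$, so that $d\xi=-\lambda\xi dt+\sqrt{2\lambda}\,dB$. Consider the system
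\begin{equation}\label{sys}
\dot x=p-q-b,\qquad \dot p=-u,\qquad \dot q=a,\qquad u\in\Sgn(x+\psi(p)-\eta).
\end{equation}
The normalized TD has this form with $x=x_1-v$, $p=x_2$, $\eta=\xi$, and either of the splittings
\[
\text{(I)}\quad q=\dot v,\ b=0;\qquad\qquad \text{(II)}\quad q=0,\ b=\dot v .
\]
We use (I) unless stated otherwise. Set
\[
e=p-q,\qquad y=x+\psi(p),\qquad z=x+\psi(q),\qquad D=y-z,\qquad N=(e^2+|y|)^{1/2}.
\]
Then
\begin{equation}\label{dyn}
\dot e=-u-a,\qquad \dot y=e-|p|u-b,\qquad \dot z=e+|q|a-b .
\end{equation}
Since $D=e\int_0^1|q+se|ds$, it has the sign of $e$, and
\begin{equation}\label{Dbound}
\tfrac14|e|(|p|+|q|)\le|D|\le|e||q|+e^2 .
\end{equation}

The first lemma is deterministic. Its point is that the velocity $q$, which may be very large, enters the integrand only through the product $qa$.

\begin{lemma}\label{lem1}
For each even $k\ge2$ there are $\epsilon_k\in(0,1/2]$ and $C_k>0$ with the following property. If $|a|\le\epsilon_k$ and $\Pi:=|\eta|^{k/2}+|b|^k+|qa|^k$ is locally integrable, then every solution of \eqref{sys} satisfies
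\[
\int_0^TN^kdt\le C_k\big(N(0)+|q(0)|\big)^{k+1}+C_k\int_0^T\Pi\,dt,\qquad\forall T>0 .
\]
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

Call a process \emph{tame} if it is bounded, uniformly in time, by a polynomial in $|y|,|p|,|\xi|$. By Lemma \ref{lem1} with splitting (II), the averages $T^{-1}\int_0^T\E F\,dt$ of a tame process $F$ stay bounded as $T\to\infty$. Let $\av F$ be their limit along a fixed ultrafilter of times tending to infinity, and put $\|F\|=\av{F^2}^{1/2}$. The functional $\av\cdot$ is linear and positive, so H\"older's inequality holds for it. Our estimates hold for every such ultrafilter, and one of them realizes the upper limit in \eqref{error}. Put $\ell_0=\epsilon_2\wedge\epsilon_{16}$.

\begin{lemma}\label{lem2}
Consider the normalized TD under Assumption (A1), with $\lambda\ge1$ and either splitting. Suppose that $|a|,|b|\le\mu\le\ell_0$ and $|qa|\le\beta\le1$. Put $\Theta=\beta+\sqrt\mu+\lambda^{-1/3}$ and $n=|e|+|y|$. Then $\|e\|\le C\Theta$. If in addition $|q|\le1$, then for every $K>0$,
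\begin{equation}\label{fine}
\|n\|\le C\Theta,\qquad \av{n^21_{\{n>K\Theta\}}}\le C\big(\Theta^2/K+\Theta^{9/4}\big),\qquad \av{|G(y)-\kappa y|}\le C\Theta^{9/4}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

The theorems are stated in the original units.

\begin{theorem}\label{th1}
For all positive $R,M,L,\sigma,\alpha$, the error \eqref{error} of the TD \eqref{TD} satisfies
\begin{equation}\label{law}
\Er\asymp M\Big(1\wedge\frac LR\Big)+\min\left\{(\alpha\sigma^2R)^{1/3},\ \Big(\frac{\sigma R^2}{\alpha}\Big)^{1/3}+\Big(\sigma L\wedge M\sqrt{\sigma R}\Big)^{1/2}\right\}.
\end{equation}
In particular, if $\sigma L\le M^2$ and $\alpha\ge\sqrt{L/\sigma}$, then $\Er\ge c\sqrt{\sigma L}$ for every gain $R$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\begin{remark}
The first term of \eqref{law} is the lag. The first entry of the minimum is the error made when the TD is fast enough to follow the noise. It shows that for fixed noise the error diverges like $R^{1/3}$ as $R\to\infty$. The second entry applies to faster noise. It consists of a fluctuation term, which vanishes as $\alpha\to\infty$, and the resonance term of Remark \ref{mech}, which does not contain $\alpha$. The resonance is a worst-case effect: the signal that excites it depends on $R$.
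\end{remark}

The floor has an exact asymptotic constant.

\begin{theorem}\label{th2}
Fix $M,L>0$ and let $\gamma=\frac32\sqrt{\pi/2}\approx1.88$.

(i) For each $\sigma>0$, one has $\Er^2\to\gamma\sigma L$ as $R\to\infty$ and $\alpha/R^2\to\infty$.

(ii) For small fast noise no other tuning does better:
\[
\liminf_{\sigma\to0,\ \alpha\to\infty}\ \inf_{R>0}\frac{\Er^2}{\sigma L}=\gamma .
\]
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

We can now give the maximum noise tolerance.

\begin{theorem}\label{th3}
There is an absolute constant $c_0>0$ such that the following holds for all $M,L,\alpha>0$ and $0<\delta\le c_0M$. With $\varepsilon=\delta/M$ and $\zeta=\alpha\delta/L$,
\begin{align}
\sigma_{\rm H}&\asymp\frac{\delta^2}{L}\max\Big\{\sqrt{\varepsilon/\zeta},\ 1\wedge\varepsilon^2\zeta\Big\},\label{tolH}\\
\sigma_{\rm lin}\asymp\sigma_{\rm all}&\asymp\frac{\delta^2}{L}\max\Big\{\sqrt{1/\zeta},\ \sqrt\zeta\Big\}.\label{tolL}
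\end{align}
Hence $\sigma_{\rm H}\le C\sqrt{\delta/M}\,\sigma_{\rm lin}$ at every bandwidth. Moreover, for fixed $M$ and $L$, both the upper and the lower limit of $L\sigma_{\rm H}/\delta^2$ as $\alpha\to\infty$ tend to $1/\gamma\approx0.532$ as $\delta\to0$.
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

\begin{remark}
White noise is the limit $\alpha\to\infty$ at fixed spectral height $\sigma^2/\alpha$. By \eqref{tolL}, the linear TD then tolerates a spectral height of order $\delta^5/L^3$, in agreement with the classical rate \cite{Chow}. By \eqref{tolH}, the spectral height tolerated by the time-optimal TD tends to zero.
\end{remark}

Finally, we turn to the digital TD of \cite{han1999,Han2009}, with sampling period $h$ and filter factor $h_0$:
\begin{equation}\label{DTD}
\begin{aligned}
x_1(k+1)&=x_1(k)+hx_2(k),\\
x_2(k+1)&=x_2(k)+h\fhan\big(x_1(k)-v(kh)-\sigma\xi_k,\,x_2(k),\,R,\,h_0\big).
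\end{aligned}
\end{equation}
With $\bar x=x/(Rh_0^2)$ and $\bar p=p/(Rh_0)$, Han's function is
\[
\fhan(x,p,R,h_0)=-R\sat\big(\bar p+g(\bar x+\bar p)\big),\qquad
g(s)=\begin{cases}s,&|s|\le1,\\ \frac12\big(\sqrt{1+8|s|}-1\big)\sgn s,&|s|>1,\end{cases}
\]
where $\sat$ is the projection onto $[-1,1]$.

\begin{theorem}\label{th4}
Suppose that the $\xi_k$ are independent standard normal variables, $\sigma L\le M^2$, and $0<h\le h_0\le\sqrt{\sigma/L}$. Then for every $R>0$ the TD \eqref{DTD} satisfies
\[
\sup_{v\text{ satisfying (A1)}}\ \limsup_{K\to\infty}\frac1K\sum_{k<K}\E|x_2(k)-\dot v(kh)|^2\ge c\Big(\frac h{h_0}\Big)^2\sigma L .
\]
\end{theorem}
\begin{proof}
See Appendix F.
\end{proof}

\begin{remark}
It is customary to take $h_0$ as a fixed multiple of $h$. By Theorem \ref{th4}, no gain and no increase of the sampling rate can then bring the worst-case error to zero. In its linear zone, fhan coincides with the feedback of \eqref{LTD} for $r=1/h_0$. Appendix E therefore suggests choosing $h_0$ of order $\delta/L$, independently of $h$, with $R$ large enough for this zone to cover the noise.
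\end{remark}

\section{Numerical example}\label{Se4}

The figures in this section are evaluated from the formulas and are not simulation results. The example in \cite{Wu} has $v(t)=\sin(3t+1)$ and stationary input noise variance $\sigma^2=1/150$. We take the corresponding class $M=3$, $L=9$, keep this variance, and increase the bandwidth.

For the linear TD, the bound \eqref{linbound} in Appendix E gives worst-case errors of at most $0.64$, $0.26$ and $0.11$ for $(\alpha,r)=(10^3,36)$, $(10^5,92)$ and $(10^7,230)$, respectively. The optimized bound tends to zero like $\alpha^{-1/5}$.

For the time-optimal TD, let $R\to\infty$ to remove the lag and $\alpha/R^2\to\infty$ to remove the fluctuations. By Theorem \ref{th2}(i), the worst-case error tends to $\sqrt{\gamma\sigma L}\approx1.18$, which is $39\%$ of the largest admissible velocity. The signals that produce this error in Appendix D have velocity at most $2L\sqrt{\sigma/R}$, which tends to zero. The TD thus reports a large oscillation when the signal is almost at rest.

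\section{Concluding remarks}\label{Se5}

The worst-case error and the maximum noise tolerance of the second-order time-optimal TD under Ornstein--Uhlenbeck input noise have been determined up to absolute constants, with an exact constant for small fast noise. The switching parabola that makes this TD time-optimal has no linear term, so the relay supplies no linear damping at rest once noise has smoothed it. At high accuracy, the linear TD consequently tolerates more noise. Higher-order TDs, non-Gaussian noise and the internal disturbances of \cite{Wu} are not treated here.

\begin{center}
APPENDIX A: Proofs of Lemmas \ref{lem0} and \ref{lem1}
\end{center}

\emph{Proof of Lemma \ref{lem0}.} Use normalized units and condition on $\xi(0)$. Since $|\dot p|\le1$, the quantities $p,y,\dot y$ have deterministic bounds on bounded time intervals.

Let $S$ be a Brownian motion with variance $2\lambda t$ started at $y(0)-\xi(0)$. Define $p,x_1,\xi$ by $\dot p=-\sgn S$, $\dot x_1=p$ and $\xi=y-S$. Then $d\xi+\lambda\xi dt=(\dot y+\lambda\xi)dt-dS$, and the drift on the right grows at most linearly in $S$. Girsanov's theorem \cite[Section 3.5]{KS} gives a weak solution on every bounded interval.

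For any solution, $S=y-\xi$ has absolutely continuous drift and quadratic variation $2\lambda t$. It therefore has an occupation density that is jointly continuous in time and space \cite[Section VI.1]{RY}. In particular, it spends no time at zero.

Suppose that two solutions with the same noise agree up to time $t_0$. Let $d$ be the maximal difference of their $p$-components on $J=[t_0,t_0+s]$, where $s\le1$. Their $y$-components differ on $J$ by at most $Kd$, with $K$ independent of $s$. Their relays can differ only when $|S|\le Kd$. Thus $d\le4Kd\,\Lambda_s$, where $\Lambda_s$ is the maximum of the occupation density of $S$ on $J$. Since $\Lambda_s\to0$ as $s\to0$, we get $d=0$ for small $s$. This proves pathwise uniqueness, and the Yamada--Watanabe theorem \cite[Section 5.3]{KS} gives the strong solution. \hfill$\square$

\emph{Proof of Lemma \ref{lem1}.} Constants here may depend on $k$. System \eqref{sys} is invariant under the dilation in which $t,p,q,b$ have weight one, $x,\eta$ have weight two, and $a$ has weight zero. For $Q\ge2$ put
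\[
\varrho=|q|\vee QN,\qquad V=\frac{|y|^{k/2+1}}{\varrho}+\frac{z^k}{\varrho^{k-1}},
\]
with $V=0$ when $\varrho=0$. As a function of $(y,e,q)$, $V$ is homogeneous of degree $k+1$ and locally Lipschitz. It is positive when $N>0$, because $y=z=0$ forces $e=0$. By \eqref{Dbound}, $|z|\le2N\varrho$, so $V\le CN^k\varrho$ with $C$ independent of $Q$.

\emph{Step 1: the region $|q|>QN$.} Here $\varrho=|q|$, and
\[
\Big|\frac{|p|}{|q|}-1\Big|\le\frac1Q,\qquad \Big|\frac z{|q|}+e\Big|\le\frac NQ .
\]
Also $|y|^{k/2}u\sgn y\ge|y|^{k/2}-2|\eta|^{k/2}$, since $u=\sgn y$ when $|y|>|\eta|$. From \eqref{dyn},
\[
\dot V\le-\big(\tfrac k2+1\big)|y|^{k/2}-ke^k+C(Q^{-1}+|a|)N^k+CN^{k-1}(|qa|+|b|)+C|\eta|^{k/2},
\]
with $C$ independent of $Q$. Fix $Q$ large and take $\epsilon_k$ small. Young's inequality gives
\begin{equation}\label{A1}
\dot V+cN^k\le C\Pi\qquad\text{when }|q|>QN .
\end{equation}

\emph{Step 2: a block starting in the region $|q|\le QN$.} We claim that there is $K$ with the following property. If $N(t_0)>0$, $|q(t_0)|\le QN(t_0)$ and $t_1=t_0+KN(t_0)$, then
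\begin{equation}\label{A2}
V(t_1)-V(t_0)+c\int_{t_0}^{t_1}N^kdt\le C\int_{t_0}^{t_1}\Pi\,dt .
\end{equation}
By scaling, take $t_0=0$ and $N(0)=1$. Then $V(0)\ge c$ by compactness.

First let $a=b=\eta=0$. The function $H=e^2/2+|y|$ satisfies $\dot H=-eu+u\dot y=-|p|\dot p^2$ almost everywhere. If $H$ is constant on an interval, then $p$ is constant there, and so $u=0$, $y=0$ and $e=0$. The solutions on a bounded interval with $H(0)\le1$ and $|q|\le Q$ form a compact set \cite{Filippov}. Hence $H$ drops by a definite amount in each unit of time for as long as it exceeds a given positive level. Thus $N\to0$ uniformly, and we can fix $K$ so that $V(K)\le V(0)/4$ for all these solutions.

Now put $I=\int_0^K\Pi\,dt$. After reducing $\epsilon_k$, the conditions $|a|\le\epsilon_k$ and $I\le\epsilon_k$ imply $V(K)\le V(0)/2$. Otherwise there is a sequence of counterexamples with $a,b,\eta\to0$ in $L^1(0,K)$. Along a subsequence, the states converge uniformly and the relays converge weakly. The limit relay equals $\sgn y$ almost everywhere on $\{y\ne0\}$. The limit is therefore an unperturbed solution with $V(K)\ge V(0)/2$, a contradiction.

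In all cases $|e|+|q|\le C$ and $|y|\le C(1+I^{1/k})$ on $[0,K]$. This gives \eqref{A2} when $I\le\epsilon_k$. When $I>\epsilon_k$, it gives $V(K)+\int_0^KN^kdt\le C(1+I)\le C'I$, and \eqref{A2} holds again.

\emph{Step 3: summation.} Set $a=b=\eta=0$ after time $T$ and continue the solution. Fix $\varsigma>0$. Start a block at the first time when $|q|\le QN$ and $N\ge\varsigma$, and repeat this rule from the end of each block. Blocks have length at least $K\varsigma$, so finitely many meet $[0,T]$. Outside the blocks, either \eqref{A1} applies or $\varrho\le Q\varsigma$. In the latter case, homogeneity gives $|\dot V|\le C\varrho^{k-1}(\varrho+|b|)\le C(\varsigma^k+\Pi)$. Summing up to $T$, or to the end of the block containing $T$, yields
\[
c\int_0^TN^kdt\le V(0)+C\int_0^T\Pi\,dt+C\varsigma^kT .
\]
Letting $\varsigma\to0$ proves the lemma. \hfill$\square$

\begin{center}
APPENDIX B: Proof of Lemma \ref{lem2}
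\end{center}

We begin with two identities valid for all $\lambda>0$. For each integer $j\ge1$, the derivative of $Z_j=(1+y^2+p^2)^j$ is tame. Hence $\E Z_j(T)=O(T)$, and then $\E Z_j(T)\le(\E Z_{2j}(T))^{1/2}=O(\sqrt T)$. Consequently
\begin{equation}\label{zero}
\av{\dot W}=0
\end{equation}
for every absolutely continuous $W$ such that $W$ and $\dot W$ are tame.

Next define
\[
\chi(y,\xi)=-2\int_0^\xi\frac{\Phi(y\wedge s)\,(1-\Phi(y\vee s))}{\varphi(s)}\,ds .
\]
This function is $C^1$ and satisfies $\chi_{\xi\xi}-\xi\chi_\xi=G(y)-\sgn(y-\xi)$ for $\xi\ne y$. The integrand is at most $\Phi(s)(1-\Phi(s))/\varphi(s)\le C$. For $s>y$ its $y$-derivative is $\varphi(y)(1-\Phi(s))/\varphi(s)$. This is bounded, by the Mills ratio bound if $s\ge0$ and because $\varphi(y)\le\varphi(s)$ if $s<0$. The case $s<y$ is symmetric. Thus
\[
|\chi_\xi|\le C,\qquad |\chi|+|\chi_y|\le C|\xi| .
\]
It\^o's formula applies to $\chi(y(t),\xi(t))$, as one sees by mollifying in $y$ and using Lemma \ref{lem0}. Let $F$ be adapted and absolutely continuous, with $F$ and $\dot F$ tame. Averaging $d(F\chi)$ gives
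\begin{equation}\label{avg}
\av{F(u-G(y))}=\lambda^{-1}\av{\chi\dot F+F\chi_y\dot y}.
\end{equation}

Now assume the hypotheses of the lemma. Lemma \ref{lem1} with $k=16$ gives $\av{n^8}\le C$. Put
\[
\rho=1+|q|,\qquad \bar n=n\wedge1,\qquad d=\|e\|+\|y/\rho\|,\qquad X=\|n/\rho\| .
\]
Then $d\le C$, $|\dot\rho|\le\mu$, $|p|+|\dot y|\le C\rho(1+|e|)$, and
\begin{equation}\label{zb}
|z|\le|y|+\rho|e|+e^2,\qquad |G(z)|\le C(|y|+\rho|e|).
\end{equation}
It follows from \eqref{avg} that
\begin{equation}\label{star}
|F|\le C(1+|e|)/\rho\ \text{ and }\ |\dot F|\le C(1+|e|)^2\quad\Longrightarrow\quad|\av{F(u-G(y))}|\le C'/\lambda .
\end{equation}

\emph{Step 1: dissipation.} Let
\[
\Delta=|p|G(y)^2+e\,(G(y)-G(z)).
\]
Both terms are nonnegative. By \eqref{dyn}, $W_1=e^2+U(y)+U(z)$ satisfies
\[
\dot W_1=-\Delta-(2e+|p|G(y))(u-G(y))-2ea+G(z)|q|a-b\,(G(y)+G(z)).
\]
Apply \eqref{zero} to $\rho^{-2}W_1$. The term containing $u-G(y)$ is covered by \eqref{star}. By \eqref{zb} and $U(s)\le|s|$, the terms containing $a$, $b$ or $\dot\rho$ have average at most $C\mu d$. Hence
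\begin{equation}\label{B1}
\av{\rho^{-2}\Delta}\le C(\mu d+\lambda^{-1}).
\end{equation}

\emph{Step 2: a cubic estimate.} For $|y|\le1$ we have $|G(y)-G(z)|\ge c(|D|\wedge1)$. Thus \eqref{Dbound} gives
\begin{equation}\label{B2}
\Delta\ge c|p|y^2+c|e|\,(|e|\wedge1)\,\big((|p|\vee|e|)\wedge1\big)\qquad\text{for }|y|\le1 .
\end{equation}
Define $\theta$ by $\theta(0)=0$ and $\theta'(y)=|y|(1-|y|)_+$. Then $\theta(y)G(y)\asymp(|y|\wedge1)^3$. With $\tau(p)=\tanh p$, the function $W_2=\theta(y)\tau(p)$ satisfies
\[
\dot W_2=-(\theta\tau'+\theta'\tau|p|)u+\theta'\tau(e-b).
\]
Apply \eqref{zero} to $\rho^{-2}W_2$, replace $u$ by $G(y)$ using \eqref{star}, and use $\tau'=1-\tau^2$. This gives
\[
\av{\rho^{-2}\theta G(y)}\le\big\langle\rho^{-2}\big(\tau^2\theta G(y)+\theta'|p||G(y)|+\theta'|\tau||e|\big)\big\rangle+C(\mu d+\lambda^{-1}).
\]
The first two terms in the inner bracket are at most $C|p|G(y)^2\le C\Delta$. The third vanishes for $|y|>1$. For $|y|\le1$ it is at most $|\tau|\big(y^2+|e|(|e|\wedge1)\big)\le C\Delta$, by \eqref{B2}. Inequality \eqref{B2} also gives $(|e|\wedge1)^3\le C\Delta+(|y|\wedge1)^3$. Combining these bounds with \eqref{B1},
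\begin{equation}\label{B3}
\av{\rho^{-2}\bar n^3}\le C(\mu d+\lambda^{-1}).
\end{equation}
Since $n\le\bar n(1+n)$, H\"older's inequality yields
\[
X^2\le\av{\rho^{-2}\bar n^3}^{2/3}\av{(1+n)^6}^{1/3}\le C(\mu d+\lambda^{-1})^{2/3}.
\]

\emph{Step 3: removing the weight.} By \eqref{zb}, $\av{|z|/\rho}\le Cd$ and $\|z/\rho\|\le C$. Apply \eqref{zero} to $z^2/(2\rho)$ and use $ze=ye-eD$ to get
\[
\av{eD/\rho}\le dX+C\beta d+C\mu .
\]
By \eqref{Dbound}, $e^2=e^2|q|/\rho+e^2/\rho\le4eD/\rho+|e|n/\rho$. Also $\|y/\rho\|\le X$. Therefore
\[
d^2\le C(X^2+\beta^2+\mu)\le C\big((\mu d)^{2/3}+\Theta^2\big),
\]
and Young's inequality gives $d\le C\Theta$.

If $|q|\le1$, this proves $\|n\|\le C\Theta$. Moreover \eqref{B3} gives $\av{\bar n^3}\le C\Theta^3$, so that
\[
\av{n^21_{\{n>1\}}}\le\av{\bar n^3}^{3/4}\av{n^8}^{1/4}\le C\Theta^{9/4}.
\]
The rest of \eqref{fine} follows, because $n^2\le\bar n^3/(K\Theta)$ on $\{K\Theta<n\le1\}$ and $|G(y)-\kappa y|\le Cn^2\bar n$. \hfill$\square$

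\begin{center}
APPENDIX C: Proof of Theorem \ref{th1}
\end{center}

In normalized units, the right side of \eqref{law} is $m(1\wedge\ell)+\min\{\lambda^{1/3},\lambda^{-1/3}+\sqrt{\ell\wedge m}\}$. If $\ell\wedge m>1$, then $\sqrt{\ell\wedge m}\le m(1\wedge\ell)$. It is therefore enough to prove
\begin{equation}\label{nlaw}
\Er\asymp m(1\wedge\ell)+\begin{cases}\lambda^{1/3},&\lambda<1,\\ \lambda^{-1/3}+\sqrt{\ell\wedge m\wedge1},&\lambda\ge1.\end{cases}
\end{equation}

\emph{Step 1: the upper bound.} Let $\nu=1\wedge\lambda^{1/3}$. Put $\tilde\xi=0$ if $\lambda\ge1$, and $\tilde\xi(t)=\nu^{-1}\int_t^{t+\nu}\xi(s)ds$ otherwise. From $\E|\xi(t+s)-\xi(t)|^2\le2\lambda s$ we obtain
\[
\E|\xi-\tilde\xi|+\E|d\tilde\xi/dt|^2\le C\nu^2 .
\]
Replacing $x,b,\eta$ by $x-\tilde\xi$, $b+d\tilde\xi/dt$, $\xi-\tilde\xi$ preserves the form \eqref{sys}. Lemma \ref{lem1} is pathwise, so $\tilde\xi$ need not be adapted. With $k=2$, splittings (I) and (II) give, respectively,
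\begin{align}
\av{e^2+|y-\tilde\xi|}&\le C(\nu+m\ell)^2\qquad\text{if }\ell\le\ell_0,\label{C1}\\
\|p-\dot v\|&\le C(\nu+m)\qquad\quad\text{for all }\ell.\label{C2}
\end{align}
These prove the upper bound in \eqref{nlaw} when $\lambda<1$, when $\ell\wedge m>\ell_0$, and when $\ell\le\ell_0$ and $m\ell>1$. Two cases remain, both with $\lambda\ge1$. If $\ell\le m\wedge\ell_0$ and $m\ell\le1$, apply Lemma \ref{lem2} with (I), $\mu=\ell$ and $\beta=m\ell$. If $m\le\ell\wedge\ell_0$, apply it with (II), $\mu=m$ and $\beta=0$, which gives $\|p-\dot v\|\le m+C(\sqrt m+\lambda^{-1/3})$.

\emph{Step 2: fluctuations under fast noise.} Take $v=0$ and $\lambda\ge1$, so that $e=p$ and $\Theta=\lambda^{-1/3}$. The energy $H=p^2/2+U(z)$ satisfies $\dot H=-p(u-G(z))$. Also $H\le p^2+U(y)$, so $\av H\le C\Theta^2$. Let $s=K\Theta$ and $J=(1+H/s^2)^{-1}$. Apply \eqref{zero} to $s^2\log(1+H/s^2)$ and then \eqref{avg} to $F=Jp$. This gives
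\begin{equation}\label{C3}
\lambda\av{Jp\,(G(y)-G(z))}=\av{J\chi u-\dot Jp\chi-Jp\chi_y\dot y}.
\end{equation}
Since $|y-z|=p^2/2$ and $J|p|\le s$, the left side is at most $C\lambda s\|p\|^2$. On the right side,
\[
|\dot Jp|\le4(1-J),\qquad \|1-J\|\le\av H^{1/2}/s\le C/K,\qquad |Jp\dot y|\le2Jp^2\le4s^2 .
\]
Moreover, $\chi(0,\xi)$ has the sign of $-\xi$, and $u=-\sgn\xi$ unless $|\xi|\le|y|$. Hence $\av{\chi u}\ge c_*-C\|y\|$, where $c_*=\E|\chi(0,\xi(0))|>0$. The right side of \eqref{C3} is thus at least $c_*-C(\Theta+K^{-1}+s^2)$. Fix $K$ large. We obtain $\|p\|\ge c\lambda^{-1/3}$ for all $\lambda$ above an absolute constant $\lambda_0\ge1$.

\emph{Step 3: fluctuations under slow noise.} Take $v=0$, $\lambda\le\lambda_0$ and $h=\lambda^{1/3}$. Condition on the past at time $t$, and suppose that $|\xi(t)|\le2$. The process $Z(s)=h^{-2}(\xi(t+hs)-\xi(t))$ solves
\[
dZ=-(h^4Z+h^2\xi(t))ds+\sqrt2\,d\tilde B,\qquad Z(0)=0,
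\]
for a standard Brownian motion $\tilde B$. The coefficients range over a compact set. So each of the two events $\{\pm Z>12\text{ on }[1,2]\}$ has conditional probability at least $c$.

If $|p(t)|\le h$, then $|\dot y|\le6h$ on $[t,t+2h]$, so $y$ moves by at most $12h^2$. On one of the two events, selected by the sign of $y(t)-\xi(t)$, the relay is then constant on $[t+h,t+2h]$. On that event $|p(t+2h)-p(t+h)|=h$. Including the case $|p(t)|>h$, and using $P(|\xi(t)|\le2)\ge3/4$, we conclude that
\[
\E\big[p(t)^2+p(t+h)^2+p(t+2h)^2\big]\ge ch^2,\qquad\forall t\ge0 .
\]
Together with Step 2, this proves
\begin{equation}\label{C4}
\Er\ge c\,(\lambda^{1/3}\wedge\lambda^{-1/3}),\qquad\forall\lambda>0 .
\end{equation}

\emph{Step 4: resonance.} Let $\lambda\ge1$ and $0<\mu\le\ell\wedge(m/2)\wedge\ell_0$. Choose the signal with
\begin{equation}\label{wave}
a(t)=\mu\sgn(\cos\omega t),\qquad q(0)=0 .
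\end{equation}
It satisfies (A1), because $|q|\le\pi\mu/(2\omega)\le2\mu$. Lemma \ref{lem2} applies with $\beta=2\mu^2$, so $\Theta\asymp\sqrt\mu+\lambda^{-1/3}$. We have
\[
\frac d{dt}(e\cos\omega t+\omega x\sin\omega t)=(\kappa x-u-a)\cos\omega t
\]
and
\begin{equation}\label{split}
\kappa x-u=-\kappa\psi(p)+(\kappa y-G(y))-(u-G(y)).
\end{equation}
Average, using \eqref{fine}, \eqref{star} and $\av{|\psi(p)-\psi(e)|}\le C\mu\Theta$. The result is
\begin{equation}\label{res}
-\kappa\av{\psi(e)\cos\omega t}=\frac{2\mu}\pi+O(\Theta^{9/4}).
\end{equation}
Take $\mu=\ell\wedge(m/2)\wedge\mu_0$, where $\mu_0\le\ell_0$ is a small absolute constant. If $\lambda^{-2/3}\le\mu$, the remainder is $O(\mu^{9/8})$, and \eqref{res} gives $\|e\|^2\ge c\mu$. Otherwise \eqref{C4} gives $\Er^2\ge c\mu$. Hence
\begin{equation}\label{C5}
\Er\ge c\sqrt{\ell\wedge m\wedge1},\qquad\forall\lambda\ge1 .
\end{equation}

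\emph{Step 5: lag.} Let $K\ge1$ be large and $\mu_1\le\ell_0$ small. Suppose first that $m\ge K\nu$. Put $\mu=\ell\wedge\mu_1$ and $\Omega=\mu/m$, and take $q=m\sin\Omega t$. Since $\dot x=e$ and $x=y-D-\psi(q)$,
\[
\av{e\cos\Omega t}=\Omega\av{x\sin\Omega t}=\Omega\Big(\av{(y-\tilde\xi-D)\sin\Omega t}-\frac{2m^2}{3\pi}\Big),
\]
where we used $\E\tilde\xi=0$. By \eqref{Dbound} and \eqref{C1} with $\mu$ in place of $\ell$, we have $\av{|y-\tilde\xi|+|D|}\le Cm^2(K^{-1}+\mu_1)$. Suitable absolute choices of $K$ and $\mu_1$ therefore give $\Er\ge c\,m(1\wedge\ell)$.

If $m<K\nu$, the same bound follows from \eqref{C4} when $\lambda<1$. When $\lambda\ge1$ it follows from \eqref{C5}, because then $m(1\wedge\ell)\le K(\ell\wedge m\wedge1)$. This proves \eqref{nlaw}.

For the last assertion, return to the original units. If $R\le L$, the first term of \eqref{law} is $M\ge\sqrt{\sigma L}$. If $R>L$, both entries of the minimum are at least $\sqrt{\sigma L}$. \hfill$\square$

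\begin{center}
APPENDIX D: Proof of Theorem \ref{th2}
\end{center}

Note that $\gamma=3/(2\kappa)$. Steps 1--3 use normalized units.

\emph{Step 1: a limit law.} Consider a sequence of parameters and signals with
\[
\ell\to0,\qquad \lambda^{-2/3}=O(\ell),\qquad |a|\le\ell,\qquad \sup|q|=O(\sqrt\ell).
\]
Lemma \ref{lem2} applies with $\Theta\asymp\sqrt\ell$. Set
\[
P=e/\sqrt\ell,\qquad Y=\omega x/\sqrt\ell,\qquad Z=q/\sqrt\ell,\qquad \vartheta=\omega t\bmod2\pi .
\]
For each member of the sequence, $\av\cdot$ defines a probability law for $(P,Y,Z,\vartheta)$, since all averaged moments are finite. By \eqref{fine} and $x=y-\psi(p)$, these laws are tight and $P^2$ is asymptotically uniformly integrable. Pass to a weakly convergent subsequence, and write $\mathbf E$ for expectation under the limit. Averages of continuous functions bounded by $C(1+P^2)$ then converge.

Let $\phi(P,Y,Z,\vartheta)$ be smooth with compact support. By \eqref{zero},
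\[
\big\langle-\ell^{-1/2}(u+a)\phi_P+\omega P\phi_Y+\ell^{-1/2}a\phi_Z+\omega\phi_\vartheta\big\rangle=0 .
\]
By \eqref{avg}, $\av{\phi_P(u-G(y))}=O(\lambda^{-1}\ell^{-1/2})=O(\ell)$. By \eqref{fine}, $\av{|G(y)-\kappa x|}=O(\ell)$. Since $\kappa x/\sqrt\ell=\omega Y$, we obtain in the limit
\[
\mathbf E[P\phi_Y-Y\phi_P+\phi_\vartheta]=0 .
\]
The limit law is therefore invariant under the flow $(P+iY,Z,\vartheta)\mapsto(\exp(is)(P+iY),Z,\vartheta+s)$. Expectations can thus be computed by first averaging over its orbits. In particular, with $A=(P^2+Y^2)^{1/2}$,
\begin{equation}\label{D1}
\lim\|e\|^2/\ell=\mathbf EP^2=\tfrac12\mathbf EA^2 .
\end{equation}

\emph{Step 2: the lower bound.} We show that
\begin{equation}\label{D2}
\liminf\Er^2/\ell\ge\gamma\qquad\text{whenever }\ell\to0,\ m\ge2\ell,\ \lambda\ge1 .
\end{equation}
By \eqref{C4}, it suffices to consider subsequences with $\lambda^{-2/3}=O(\ell)$. Take the signal \eqref{wave} with $\mu=\ell$. Then \eqref{res} gives $-\kappa\mathbf E[\psi(P)\cos\vartheta]=2/\pi$. On an orbit, $P=A\cos(\vartheta-\vartheta_0)$, and the mean of $\psi(P)\cos\vartheta$ is $\frac{2}{3\pi}A^2\cos\vartheta_0$. Hence $\mathbf EA^2\ge3/\kappa$, and \eqref{D1} gives \eqref{D2}.

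\emph{Step 3: the upper bound.} In part (i) we have $\ell\to0$, $m/\sqrt\ell$ constant and $\lambda\ell^{3/2}\to\infty$. Step 1 therefore applies to any sequence of admissible signals. For fixed $\epsilon>0$, put $A_\epsilon=(\epsilon+A^2)^{1/2}$ and $F=P/A_\epsilon$. Then
\[
\sqrt\ell\,\dot A_\epsilon=F(\kappa x-u-a),\qquad |F|\le1,\qquad |\dot F|\le C(\epsilon\ell)^{-1/2}(1+|e|).
\]
By \eqref{avg}, $\av{F(u-G(y))}=O(\lambda^{-1}\ell^{-1/2})=o(\ell)$. Now \eqref{zero}, \eqref{split} and \eqref{fine} give $\kappa\av{F\psi(p)}\le\ell\av{|F|}+o(\ell)$. In the limit,
\[
\kappa\,\mathbf E\big[P\psi(Z+P)/A_\epsilon\big]\le\mathbf E\big[|P|/A_\epsilon\big]\le2/\pi .
\]
Integration by parts shows that the orbit mean of $P\psi(Z+P)$ is
\[
\frac{A^2}{2\pi}\int_0^{2\pi}|Z+A\cos s|\sin^2s\,ds\ge\frac{2A^3}{3\pi}.
\]
The inequality holds because the integral is even and convex in $Z$. Thus $\mathbf E[A^3/A_\epsilon]\le3/\kappa$. Letting $\epsilon\to0$ and using \eqref{D1} gives $\limsup\Er^2/\ell\le\gamma$. Together with \eqref{D2}, this proves (i).

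\emph{Step 4: arbitrary gains.} Return to the original units. By (i), the lower limit in (ii) is at most $\gamma$. Conversely, take any sequence with $\sigma\to0$, $\alpha\to\infty$ and $\Er^2/(\sigma L)$ bounded. The first term of \eqref{law} shows that $\sigma R^2$ is eventually bounded away from zero. Hence $\ell\to0$ and $m/\ell=(M/L)\sqrt{R/\sigma}\to\infty$. If $\lambda<1$ along a subsequence, then \eqref{C4} gives $\Er^2/(\sigma L)\ge c(\alpha^2\sigma R^2)^{1/3}/L\to\infty$, which is impossible. So \eqref{D2} applies and proves (ii). \hfill$\square$

\begin{center}
APPENDIX E: Proof of Theorem \ref{th3}
\end{center}

\emph{The time-optimal TD.} Take $R=KML/\delta$. The first term of \eqref{law} is at most $\delta/K$. With $s=\sigma L/\delta^2$, we have
\begin{equation}\label{E1}
\alpha\sigma^2R=Ks^2(\zeta/\varepsilon)\,\delta^3,\qquad \sigma R^2/\alpha=K^2s\,\delta^3/(\varepsilon^2\zeta),\qquad \sigma L=s\delta^2 .
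\end{equation}
Fix $K$ large. By Theorem \ref{th1}, $\Er\le\delta$ whenever $s$ is at most a small multiple of the maximum in \eqref{tolH}.

Conversely, suppose that $\Er\le\delta\le c_0M$ with $c_0$ small. Theorem \ref{th1} gives $R\ge cML/\delta$. It also gives either $\alpha\sigma^2R\le C\delta^3$, or both $\sigma R^2/\alpha\le C\delta^3$ and $\sigma L\wedge M\sqrt{\sigma R}\le C\delta^2$. The last inequality implies $\sigma L\le C\delta^2$, because $M\sqrt{\sigma R}\ge c\delta\sqrt{\sigma L}$. Now \eqref{E1} with $K\ge c$ completes the proof of \eqref{tolH}.

\emph{The linear TD.} Up to a decaying transient, $\E x_2$ is the convolution of $\dot v$ with the probability density $r^2t\exp(-rt)$, whose mean is $2/r$. The asymptotic bias is thus at most $2L/r$. The stationary variance is
\[
\frac{\sigma^2}{2\pi}\int_{\mathbb R}\frac{r^4s^2}{(r^2+s^2)^2}\,\frac{2\alpha}{\alpha^2+s^2}\,ds=\frac{\sigma^2\alpha r^3}{2(r+\alpha)^2}.
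\]
The error of \eqref{LTD} therefore satisfies
\begin{equation}\label{linbound}
\Er_{\rm lin}^2\le\frac{4L^2}{r^2}+\frac{\sigma^2\alpha r^3}{2(r+\alpha)^2}.
\end{equation}
The choice $r=4L/\delta$ gives the lower bound for $\sigma_{\rm lin}$ in \eqref{tolL}. Clearly $\sigma_{\rm lin}\le\sigma_{\rm all}$.

\emph{Arbitrary estimators.} Fix a nonzero smooth $\phi$ supported in $(0,1)$, with $|\phi|,|\phi'|,|\phi''|\le1$. Put $h=K\delta/L$ and
\[
v(t)=Lh^2\sum_{j\ge0}s_j\phi(t/h-j),
\]
where the $s_j$ are independent uniform signs. This signal satisfies (A1) if $c_0\le1/K$. Observing $v^*$ is equivalent to observing $w(0)$ and
\[
dv^*+\alpha v^*dt=(\dot v+\alpha v)dt+\sigma\sqrt{2\alpha}\,dB .
\]
The bumps have disjoint supports. So the posterior of $s_j$, even given the whole path, depends only on a statistic $s_j\sqrt I+Z_j$, where $Z_j$ is standard normal and independent of $s_j$, and
\[
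I\le\frac{L^2(h^3+\alpha^2h^5)}{2\alpha\sigma^2}\le\frac{K^5\delta^4}{L^2\sigma^2}(\zeta^{-1}+\zeta)\qquad(K\ge1).
\]
If $I\le1$, the mean posterior variance of $s_j$ is at least $c$. The long-run Bayes risk of any estimator of $\dot v$ is then at least $cK^2\delta^2$, which exceeds $\delta^2$ for a large absolute $K$. We may clip the estimator to $[-M,M]$, so the reverse Fatou lemma transfers this bound to the supremum in \eqref{error}. Thus accuracy $\delta$ requires $I>1$, which proves \eqref{tolL}.

The comparison of $\sigma_{\rm H}$ with $\sigma_{\rm lin}$ follows from $1\wedge\varepsilon^2\zeta\le\varepsilon\sqrt\zeta$. Finally, Theorem \ref{th2}(i) shows that each $\sigma<\delta^2/(\gamma L)$ is tolerated for all large $\alpha$. On the other hand, for large $\alpha$ every tolerated $\sigma$ is at most $C\delta^2/L$, by \eqref{tolH}. Theorem \ref{th2}(ii) then gives $\delta^2\ge(\gamma-o(1))\sigma L$ as $\delta\to0$. This proves the last assertion. \hfill$\square$

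\begin{center}
APPENDIX F: Proof of Theorem \ref{th4}
\end{center}

In normalized units the hypotheses are $m\ge\sqrt\ell$ and $h\le h_0\le\ell^{-1/2}$. Write $t_k=kh$, $x_k=x_1(k)-v(t_k)$, $p_k=x_2(k)$, $q_k=\dot v(t_k)$, $e_k=p_k-q_k$ and $p_{k+1}=p_k-hu_k$. Now $\av\cdot$ and $\|\cdot\|$ refer to averages over $k$. We must find a signal with $\|e\|\ge c(h/h_0)\sqrt\ell$. We may assume that the worst-case error is finite. Then $\E|p_k|=O(\sqrt k)$, so the increments of any sequence bounded by $C(1+|p_k|)$ have zero average. Let $c_1>0$ be a small constant, fixed in Case 3.

\emph{Case 1: $\ell\ge4$.} Take $\dot v=\sqrt\ell\sin(\sqrt\ell\,t)$ and an integer $j$ with $1\le jh\sqrt\ell\le2$. Then $\|q_{k+j}-q_k\|\ge\sqrt{2\ell}\sin\frac12\ge\frac23\sqrt\ell$, while $|p_{k+j}-p_k|\le jh\le\frac12\sqrt\ell$. Hence $\|e\|\ge\sqrt\ell/12$.

\emph{Case 2: $h_0\ge c_1\sqrt\ell$.} Take $v=0$ and put $\theta=1\wedge h_0^{-2}$. Given the past, $|x_k-\xi_k|\ge1$ with probability at least $0.3$. On this event, either $|p_k|>h_0\theta/4$, or the formula for fhan gives $|u_k|\ge\theta/2$. In both cases $|p_k|+|p_{k+1}|\ge h\theta/4$. Hence
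\[
\|e\|\ge ch\theta=c\,(h/h_0)(h_0\wedge h_0^{-1})\ge c\,c_1(h/h_0)\sqrt\ell .
\]

\emph{Case 3: $\ell<4$ and $h_0<c_1\sqrt\ell$.} Since $g^{-1}(s)=s(1+s)/2$ for $s\ge1$, we have $u_k=\sgn(x_k-\xi_k)$ whenever $|x_k-\xi_k|\ge3(h_0^2+p_k^2)$. Write $\E_k$ for expectation given $\xi_0,\dots,\xi_{k-1}$. It follows that
\[
|\E_ku_k-G(x_k)|\le C(h_0^2+p_k^2).
\]
Take $\dot v=\mu\sin\omega t$ with $\mu=c_2\ell$ and $c_2\le1/2$. This signal satisfies (A1), and $x_{k+1}-x_k=h(p_k-q_k+O(h\mu))$. Put
\[
\Gamma_k=h_0^2+\mu^2+p_k^2,\qquad V_k=p_kG(x_k),\qquad W_k=p_k\cos\omega t_k+\omega^{-1}G(x_k)\sin\omega t_k .
\]
We use Taylor's formula, together with $h\le h_0\le1$ and $|G'(x)-\omega^2|\le C|G(x)|$, to obtain
\begin{align*}
h^{-1}\E_k(V_{k+1}-V_k)&=-G(x_k)^2+O(\Gamma_k),\\
h^{-1}\E_k(W_{k+1}-W_k)&=-\omega\mu\sin^2\omega t_k+O\big(\Gamma_k+G(x_k)^2\big).
\end{align*}
Averaging the first identity gives $\av{G(x)^2}\le C\av\Gamma$. Since $0<\omega h<1$, we have $\av{\sin^2\omega t_k}=1/2$. The second identity then gives
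\[
\mu\le C\av\Gamma\le C(h_0^2+\mu^2+\|e\|^2).
\]
Choose first $c_2$ and then $c_1$ so small that $C(h_0^2+\mu^2)\le\mu/2$. Then $\|e\|^2\ge c\ell$, which completes the proof. \hfill$\square$

\end{document}
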